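# Learning a Horn Clause with Given or Hidden Background Knowledge: The Polynomially Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial algorithms for learning a single nonrecursive function-free Horn clause of unrestricted size are known for several classes of ground background knowledge, such as forests and unary partial function graphs. We determine all classes for which such an algorithm exists, when any polynomially evaluable hypothesis is allowed. A class is polynomially PAC-learnable iff its VC-dimension is polynomially bounded, and this holds iff, for some $k$, all its members have a $k$-edge polymorphism. We then show that for exactly these classes the background knowledge can be withheld if queries are allowed. A learner that knows only the constants and the arity of the target predicate identifies the target in polynomial time from equivalence queries and existential queries. The proof is based on an algorithm that reconstructs an operation for a relation of exponential size from an oracle for its partial tuples.

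## 1 Introduction

In inductive logic programming (ILP), a concept is defined by clauses together with background knowledge. Learning is hard in general, even for one clause, so it is a basic problem to find the conditions under which it becomes efficient.

One line of research leaves the clause unrestricted and assumes that the background knowledge has some structure. The background knowledge is part of the input. The running time must be polynomial in its size and in the arity $m$ of the target predicate, however long the target clause may be. Horváth, Sloan, and Turán developed the product homomorphism method for this problem and applied it to forests and unions of cycles [15], unary function graphs [13], and unary partial function graphs [14]. Each class required its own analysis of graph products. The last paper asks about colored unary partial function graphs and about more general classes.

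For one *fixed* background structure the problem is well understood. Extending work of Dalmau and Jeavons [10], Idziak et al. [16] gave a learning algorithm for structures with an edge polymorphism, a kind of homomorphism from a power of the structure to the structure itself. Berman et al. [2] showed that all other structures define too many relations, and Chen and Valeriote [9] proved cryptographic hardness for them. The algorithm of [16] needs the table of the polymorphism. For a fixed structure the table is a constant. For a class of structures it has to be found, and exhaustive search takes time exponential in the number $n$ of constants.

In this paper we settle the problem for all classes, and we show that a learner with queries does not need to see the background knowledge at all. We prove that the following conditions on a class are equivalent (Theorem 7).

1. The VC-dimension is polynomially bounded.
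2. For some $k$, every member has a $k$-edge polymorphism.
3. A single clause is polynomially PAC-learnable when the background knowledge is given.
4. A single clause is exactly learnable from equivalence and existential queries, in time polynomial in $m$ and $n$, when the background knowledge and even its predicates are hidden.

An existential query asks whether an atom such as $P(a,x,b,y)$ has a true ground instance. The degrees of the polynomials depend on $k$. Our hypotheses are polynomially evaluable, but need not be definable by clauses. This is unavoidable already for colored cycles, unless NP = RP.

Even for explicitly listed relations, finding the polymorphism is a known problem. Chen and Larose [8] related it to uniform algorithms for constraint satisfaction, and Bodirsky and Weiß [4] state the special case of Mal'tsev operations as open. Carbonnel [7] treated conservative structures, and Delić and Syed [11] have announced a decision algorithm for the Mal'tsev case. The general algorithms of [25, 26] are polynomial for each fixed domain size. Condition 4 asks for more, since the only relation available to the learner is the target, which may have exponentially many tuples. Implicitly given relations have been treated when the operation is known [17], and for unknown Mal'tsev operations on domains of bounded size [27, Lemma 6.3]. Here the relation is implicit, the operation is unknown, and the domain is unbounded.

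We use compact representations [5, 16] and the parallelogram operations of Kearnes and Szendrei [19]. Passing to congruence classes and solving linear equations on the quotient is an idea from Zhuk's algorithm [24]. Using polymorphisms already found in the search for further ones appears in [7]. The new ingredients are a search procedure that never evaluates the operation (Lemma 4), and two inductions built on it, one on subsets of the domain and one on the arguments of the target (Theorems 5 and 6).

Section 2 collects the facts on relations that we need, and Section 3 defines the learning problems. Section 4 derives the lower bound from the product homomorphism theorem. Section 5 contains the algorithms for an unknown operation, and Section 6 applies them to learning. Section 7 lists further consequences and open problems.

## 2 Relations and parallelogram operations

Let $A$ be a set of $n$ elements, and write $[N]=\{1,\dots,N\}$. Operations are applied to tuples coordinatewise. An operation *preserves* a relation if it maps tuples of the relation to a tuple of the relation. It is *idempotent* if $f(x,\dots,x)=x$.

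### 2.1 Parallelogram operations

Let $k\ge 3$, $h=k+3$, and $1\le r<k$. An *$(r,k-r)$-parallelogram operation* is an $h$-ary operation $f$ satisfying

$$
\begin{aligned}
f(x,x,y;\ y,\dots,y,z,y,\dots,y)&=y &&\text{for } 1\le l\le r,\\
f(y,x,x;\ y,\dots,y,z,y,\dots,y)&=y &&\text{for } r<l\le k,
\end{aligned}\tag{1}
$$

where $z$ is the $l$-th of the last $k$ arguments. For $r=1$ we speak of a *$k$-parallelogram operation*. An example is $x_1x_2^{-1}x_3$ on a group. For $k=3$, another is a majority operation applied to the last three arguments.

A *$k$-cube operation* satisfies $k$ identities of the form $f(z_1,\dots,z_t)=x$, where all $z_j\in\{x,y\}$ and every position holds $y$ in at least one of the identities. A *$k$-edge operation* is the special case with $t=k+1$ in which the positions holding $y$ are $\{1,2\},\{1,3\},\{4\},\dots,\{k+1\}$. We use two results from universal algebra.

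**Theorem 1 ([2, 19]).** *If an algebra has a term operation that is a $k$-cube operation, a $k$-edge operation, or an $(r,k-r)$-parallelogram operation for some $r$, then it has term operations of all these kinds, for every $r$. In this case it generates a congruence modular variety.*

We denote the least and the greatest congruence of an algebra by $0$ and $1$.

**Theorem 2 (see [12]).** *In a congruence modular variety, the commutator of congruences distributes over joins in both arguments and satisfies $[\beta,\gamma]\le\beta\wedge\gamma$. If $[1,1]\le\alpha$, then the quotient by $\alpha$ carries an abelian group for which $x-y+z$ is a term operation.*

### 2.2 Feasible assignments and forks

In this subsection and in Section 5 we fix a $k$-parallelogram operation $e$ on $A$. It is used only in proofs, and no algorithm has access to it.

A set or relation is *invariant* if $e$ preserves it. A *domain* is an invariant subset of $A$, or the quotient of such a subset by a congruence. Thus $e$ acts on every domain. Products, intersections, and projections of invariant relations are invariant. Since $e$ is idempotent, so are singletons and congruence classes.

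Let $R$ be an invariant subset of a product of $N$ domains. An *assignment* gives values to some of the coordinates. A *prefix* of length $l$ is an assignment on $[l]$. An assignment is *feasible* if it extends to a tuple of $R$. It is *locally feasible* if all its restrictions to at most $k-1$ coordinates are feasible. The *table* of $R$ lists the feasible assignments on at most $k-1$ coordinates.

The following lemma is a form of the parallelogram property of [19].

**Lemma 1.** *Let $I$ and $J$ be disjoint sets of coordinates, let $a,b$ be assignments on $I$, and let $c,t$ be assignments on $J$. If $a\cup t$, $a\cup c$, and $b\cup c$ are feasible and $b\cup t$ is locally feasible, then $b\cup t$ is feasible.*

*Proof.* We use induction on $|I\cup J|$. The claim is clear if $I$ or $J$ is empty, or if $|I\cup J|<k$. Otherwise choose distinct coordinates $i_1,\dots,i_r\in I$ and $i_{r+1},\dots,i_k\in J$, where $1\le r<k$. By induction, for each $l$ there is a tuple $g_l\in R$ that agrees with $b\cup t$ except possibly at $i_l$.

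Let $u,v,w\in R$ extend $a\cup t$, $a\cup c$, and $b\cup c$, respectively. By Theorem 1, some $(r,k-r)$-parallelogram operation $f$ is a term in $e$. The tuple $f(u,v,w;g_1,\dots,g_k)$ belongs to $R$, and it extends $b\cup t$ by (1). □

For a coordinate $x$ and a set $Y$ of other coordinates, let

$$\tau(x,Y)=\{(u_x,v_x): u,v\in R \text{ agree on } Y\},$$

and let $\lambda(x,Y)$ be its transitive closure. The relation $\tau(x,Y)$ is invariant, symmetric, and reflexive on the projection of $R$ to $x$. Hence $\lambda(x,Y)$ is a congruence of this projection. It decreases as $Y$ grows.

**Lemma 2.** *Suppose that $\lambda(x,Y)=1$. If an assignment on $Y\cup\{x\}$ is locally feasible and its restriction to $Y$ is feasible, then it is feasible.*

*Proof.* Write the assignment as $(b,t)$, where $b$ is the value at $x$. View the projection $T_0$ of $R$ to $\{x\}\cup Y$ as a bipartite graph between the feasible values of $x$ and the feasible assignments on $Y$. By assumption it is connected.

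Let $T_{l+1}$ consist of the pairs joined by a walk of length three in $T_l$. These relations are invariant and increasing, and $(b,t)\in T_l$ for large $l$. The pair $(b,t)$ is locally feasible for every $T_l$. By Lemma 1, $(b,t)\in T_{l+1}$ therefore implies $(b,t)\in T_l$. Thus $(b,t)\in T_0$. □

A *fork* of $R$ is a triple $(i,a,b)$ with $(a,b)\in\tau(i,[i-1])$. The number of possible table entries and forks is at most

$$\ell(N)=(Nn+1)^{k-1}+Nn^2 .$$

**Lemma 3 (cf. [2]).** *A chain of invariant relations on $N$ coordinates has at most $\ell(N)$ strict inclusions.*

*Proof.* It suffices to show that nonempty invariant relations $R'\subseteq R$ with the same table and the same forks are equal. Let $t\in R$, and suppose that $u\in R'$ agrees with $t$ on $[i-1]$. Then $(i,u_i,t_i)$ is a fork of $R$, and hence of $R'$. Lemma 1, applied to $R'$ with $I=\{i\}$ and $J=[i-1]$, gives a tuple of $R'$ that agrees with $t$ on $[i]$. By induction, $t\in R'$. □

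## 3 Learning simple logic programs

We use the setting of [14], but allow any finite set of background predicates, of any arities.

### 3.1 Simple logic programs

A *background knowledge* $\mathcal B$ is a finite set of ground atoms over a set $A$ of $n$ constants. We identify it with a relational structure on $A$ and denote its size by $\|\mathcal B\|\ge n$. The *target predicate* $P$ has arity $m$ and does not occur in $\mathcal B$.

A *basic clause* $C$ has a $P$-atom as its head and atoms over background predicates as its body. Its terms are variables and constants. Together with $\mathcal B$ it forms a *simple logic program*. The *concept* $C_{\mathcal B}\subseteq A^m$ consists of the tuples $b$ for which this program implies $P(b)$. We write $\mathcal C_{\mathcal B,m}$ for the set of all such concepts.

### 3.2 The learning problems

Let $\mathcal K$ be any class of background structures. We assume no closure property of $\mathcal K$ and no bound on the size of the target clause. A hypothesis is a description of a subset of $A^m$ for which membership can be decided in polynomial time, without queries.

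The class $\mathcal K$ is *polynomially PAC-learnable* if one algorithm, given $\mathcal B\in\mathcal K$ and $m$, learns $\mathcal C_{\mathcal B,m}$ in the model of [23] in time polynomial in $\|\mathcal B\|$, $m$, $1/\varepsilon$, and $1/\delta$.

An *equivalence query* presents a hypothesis, and is answered by "yes" or by a misclassified tuple [1]. An *existential query* presents a $P$-atom whose arguments are constants or distinct variables. The answer is one bit, telling whether some ground instance of the atom belongs to the target. This is a weak form of the queries of Shapiro [21]. In the terms of Section 2, it asks whether an assignment is feasible.

The class $\mathcal K$ is *polynomially learnable with hidden background knowledge* if one deterministic algorithm, given only $A$ and $m$, exactly identifies every target in $\mathcal C_{\mathcal B,m}$, for every $\mathcal B\in\mathcal K$ on $A$. It may ask equivalence and existential queries, and must run in time polynomial in $m$ and $n$.

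## 4 The product homomorphism method and a lower bound

A *polymorphism* of $\mathcal B$ is a homomorphism $\mathcal B^t\to\mathcal B$, that is, a $t$-ary operation preserving all relations of $\mathcal B$. The product homomorphism theorem can be stated as follows.

**Theorem 3 ([15]).** *Let $S=\{b^1,\dots,b^t\}\subseteq A^m$ be nonempty. There is a smallest concept of $\mathcal C_{\mathcal B,m}$ containing $S$, namely*

$$G_{\mathcal B}(S)=\{f(b^1,\dots,b^t): f \text{ is an idempotent $t$-ary polymorphism of } \mathcal B\}.$$

In particular, every idempotent polymorphism preserves every concept. Combining the theorem with an argument of [2] gives a necessary condition for learnability.

**Theorem 4.** *If $\mathcal B$ has no $k$-edge polymorphism and $l>k$, then the VC-dimension of $\mathcal C_{\mathcal B,ln^2}$ is at least $\binom lk-1$.*

*Proof.* Choose $\mathbf x,\mathbf y\in A^{n^2}$ so that the pairs $(\mathbf x_j,\mathbf y_j)$ run through $A^2$. For a $k$-element set $I\subseteq[l]$, let $g_I$ consist of $l$ blocks, where block $i$ is $\mathbf x$ if $i\in I$ and $\mathbf y$ otherwise.

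Suppose that a polymorphism $f$ maps the tuples $g_J$, $J\neq I$, to $g_I$. Each block $i\in I$ gives an identity $f(z_1,\dots,z_t)=x$. The position belonging to $J$ holds $y$ whenever $i\in I\setminus J$, and such an $i$ exists. So $f$ is a $k$-cube operation, which is impossible by Theorem 1.

By Theorem 3, no $g_I$ belongs to the concept generated by the others. Hence for every nonempty set $S$ of these tuples, $G_{\mathcal B}(S)$ contains none of the remaining ones. After one tuple is set aside, the rest are shattered. □

## 5 Computing with an unknown operation

In this section $k$ is fixed. "Polynomial" refers to $n$, the number of coordinates, and the length of the input. A call to a supplied procedure counts as one step. The sets over which the coordinates range are given explicitly.

### 5.1 Searching an invariant relation

A *completion procedure* for $R$ takes a prefix and returns a tuple of $R$ extending it, or reports that there is none. We first show that it can also be used to prescribe a few values outside the prefix.

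**Lemma 4.** *Suppose that the table of an invariant relation $R$ and a completion procedure for $R$ are given. Let $t$ be a prefix, and let $a$ be an assignment on a set $J$ of at most $k+1$ coordinates. In polynomial time one can find a tuple of $R$ extending both, or determine that there is none.*

*Proof.* A *candidate* is a feasible prefix $w$ that extends $t$, is compatible with $a$, and makes $w\cup a$ locally feasible. These conditions can be checked. The *label* of $w$ is the restriction to $J$ of the tuple returned for $w$ by the completion procedure. Call $w$ *good* if $w\cup a$ is feasible.

Let $w$ and $w'$ be candidates of the same length $l$ with the same label $c$, and suppose that $w$ is good. Let $a'$ and $c'$ be the restrictions of $a$ and $c$ to $J\setminus[l]$. Then $c'\cup w'$, $c'\cup w$, and $a'\cup w$ are feasible, and $a'\cup w'$ is locally feasible. By Lemma 1, $w'$ is good too.

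The algorithm starts with $t$, if it is a candidate. It repeatedly extends the current candidates by one coordinate in all possible ways, and keeps one candidate for each label. At most $n^{k+1}$ candidates are kept at each length. If the required tuple exists, the previous paragraph shows that a good candidate is kept at every length. Any candidate of full length is a solution. □

A *frame* of $R$ stores a witness for every table entry and every fork. The witness of a table entry is a tuple of $R$ extending it. The witness of a fork $(i,a,b)$ is a pair $v,w\in R$ that agree on $[i-1]$ and satisfy $v_i=a$ and $w_i=b$. A *partial frame* stores some of these witnesses.

**Lemma 5.** *A frame of an invariant relation $R$ can be computed in polynomial time from its table and a completion procedure.*

*Proof.* Lemma 4 gives the witnesses of the table entries. For the forks, consider the invariant relations

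$$R^{(l)}=\{(v,w)\in R\times R: v \text{ and } w \text{ agree on } [l]\},$$

with the coordinates in the order $v_1,w_1,v_2,w_2,\dots$.

Each $R^{(l)}$ has a direct completion procedure. A prefix consists of a prefix $s$ for $v$ and a prefix $s'$ for $w$, where $|s|\ge|s'|$. Check that they agree on the first $\min(l,|s'|)$ coordinates. If $|s'|\ge l$, complete them separately in $R$. Otherwise complete $s$ to a tuple $v$ and return $(v,v)$.

The table of $R^{(0)}$ is read off the table of $R$. An assignment is feasible for $R^{(l+1)}$ iff, for some $d$, it can be extended in $R^{(l)}$ so that $v_{l+1}=w_{l+1}=d$. Thus Lemma 4 computes each table from the preceding one. Applied to $R^{(i-1)}$ with $v_i=a$ and $w_i=b$, it also finds the forks and their witnesses. □

### 5.2 Working with a guessed operation

Let $p$ be a $k$-parallelogram operation on each domain. We do not assume that it preserves $R$. The following procedure is a version of the generation procedures in [6, 16].

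The procedure SIFT receives $p$, a partial frame, and a prefix $t$. It starts with the witness $u$ of the empty assignment. For $i=1,\dots,|t|$, it replaces $u$, which agrees with $t$ on $[i-1]$, by a tuple that agrees with $t$ on $[i]$. It *rejects* as soon as a witness that it needs is missing.

For $i<k$, the new tuple is the witness of the restriction of $t$ to $[i]$. For $i\ge k$, let $(v,w)$ be the witness of the fork $(i,u_i,t_i)$. We define tuples $g_{l,J}$ for $0\le l\le i-k+1$ and all $(k-2)$-element sets $J\subseteq\{l+1,\dots,i-1\}$. Let $g_{0,J}$ be the witness of the restriction of $t$ to $J\cup\{i\}$. For $l\ge1$ let

$$g_{l,J}=p(u,v,w;\ u,\ g_{l-1,J},\ g_{l-1,J_1},\dots,g_{l-1,J_{k-2}}),$$

where $J_q$ arises from $J$ by replacing its $q$-th element with $l$.

By induction on $l$, the tuple $g_{l,J}$ agrees with $t$ on $[l]\cup J\cup\{i\}$. Indeed, at coordinate $i$ the arguments are $(u_i,u_i,t_i;u_i,t_i,\dots,t_i)$. At a coordinate $j\in[l]\cup J$ they begin with $(t_j,v_j,v_j;t_j)$, and at most one of the remaining arguments differs from $t_j$. In both cases (1) applies. The new $u$ is the unique tuple $g_{l,J}$ with $l=i-k+1$.

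SIFT runs in polynomial time and has the following property.

> **(S)** Suppose that SIFT is run with a full frame of $R$ and that all tuples it computes belong to $R$. Then it returns a tuple of $R$ extending $t$ if $t$ is feasible, and rejects otherwise.

To see this, note that a returned tuple always extends $t$. If $t$ is feasible and $u\in R$, then $(i,u_i,t_i)$ is a fork, so every required witness is present.

A *violation* of a relation by $p$ is a sequence of $h$ tuples of the relation that $p$ maps to a tuple outside it.

**Lemma 6.** *Suppose that $p$, the table of an invariant relation $S_0$, and a completion procedure for $S_0$ are given. Let $C_1,\dots,C_L$ be explicitly given invariant constraints, each on at most two coordinates. In polynomial time one can do one of the following:*

(i) *find a tuple of $S_0$ satisfying all constraints, or correctly report that there is none;*

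(ii) *find a violation of $S_0$ or of some $C_j$ by $p$.*

*Proof.* Let $S_j$ consist of the tuples of $S_0$ satisfying $C_1,\dots,C_j$. Membership in $S_j$ can be checked directly. Lemma 5 gives a frame of $S_0$.

Given a frame of $S_j$, we use SIFT and check each tuple it computes for membership in $S_j$. The first tuple outside $S_j$ gives outcome (ii), and we stop. Until then, SIFT is a completion procedure for $S_j$ by (S).

Applying Lemma 4 to $S_j$, once for each tuple allowed by $C_{j+1}$, gives the table of $S_{j+1}$ and a completion procedure for it. Lemma 5 turns these into a frame of $S_{j+1}$. Only this frame is passed to the next round, so the total time is polynomial. The frame of $S_L$ gives outcome (i). □

### 5.3 Subdirect powers of one domain

A relation $W\subseteq Q^X$ is *subdirect* if its projection to every coordinate is $Q$. An *affine structure* on a domain $Q$ is an abelian group on $Q$ for which $x-y+z$ is a term operation of $(Q,e)$. The next lemma either replaces an oracle for $W$ by stored data, or discovers a congruence.

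**Lemma 7.** *Let $Q$ be a domain with $|Q|\ge2$. Let $W\subseteq Q^X$ be invariant and subdirect, and suppose that feasibility for $W$ is given by an oracle. In polynomial time one can do one of the following:*

(a) *find a congruence of $Q$ other than $0$ and $1$;*

(b) *find an affine structure on $Q$;*

(c) *establish that every locally feasible assignment is feasible.*

*In case (c), or whenever an affine structure on $Q$ is known, one can compute in polynomial time data from which feasibility for $W$ is decidable in polynomial time without the oracle.*

*Proof.* The oracle provides the table of $W$ and a completion procedure for every order of the coordinates. By Lemma 5 we can therefore compute any $\lambda(x,Y)$. If a computed congruence differs from $0$ and $1$, we stop with (a). Assume that this never happens.

First compute all $\lambda(x,\{y\})$. If $\lambda(x,\{y\})=0$, the value at $x$ is a function of the value at $y$. This function maps $Q$ onto $Q$, so it is a bijection. Being related in this way is an equivalence relation on $X$. Let $X'$ be a set of representatives. Then $\lambda(x,\{y\})=1$ for distinct $x,y\in X'$.

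For each $x\in X'$, list the other elements of $X'$ as $y_1,y_2,\dots$ and compute $\lambda(x,\{y_1,\dots,y_l\})$ for every $l$.

*Case 1: all these congruences equal $1$.* Then $\lambda(x,Y)=1$ for all $x\in X'$ and $Y\subseteq X'\setminus\{x\}$. By Lemma 2 and induction on the number of coordinates, every locally feasible assignment within $X'$ is feasible.

An arbitrary locally feasible assignment can be transferred to the representatives along the bijections. The result is well defined because $k-1\ge2$. It is locally feasible, and any tuple of $W$ extending it also extends the original assignment. Thus (c) holds, and the table of $W$ is the required data.

*Case 2: one of them equals $0$.* Taking the first such $l$, we obtain $x$, $y$, and $Y$ with

$$\lambda(x,Y)=\lambda(x,\{y\})=1,\qquad \lambda(x,Y\cup\{y\})=0 .$$

Let $T$ be the projection of $W$ to the coordinates $Y,y,x$, in this order. Let $\beta,\gamma,\alpha$ be the kernels of the projections of $T$ to $Y$, $y$, and $x$, respectively. Then $\alpha\vee\beta=\alpha\vee\gamma=1$ and $\beta\wedge\gamma=0$. By Theorems 1 and 2,

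$$[1,1]=[\alpha\vee\beta,\alpha\vee\gamma]\le\alpha\vee[\beta,\gamma]=\alpha ,$$

so $Q\cong T/\alpha$ has an affine structure. It remains to compute one.

The relation $T$ is closed under $x-y+z$, so it is a coset of a subgroup $T_0$. Two values are related by $\tau(x,Y)$ iff their difference lies in the subgroup

$$\{d:(0,d',d)\in T_0 \text{ for some } d'\}.$$

As $\lambda(x,Y)=1$, this subgroup is $Q$. Moreover $d$ is determined by $d'$, because $\lambda(x,Y\cup\{y\})=0$. Hence $d'\mapsto d$ is a bijection $\varphi$ of $Q$. In the same way, $\lambda(x,\{y\})=1$ shows that every $d$ occurs in some tuple $(\cdot,0,d)\in T_0$. So every pair of values for $y$ and $x$ is feasible.

Fix $c_0\in Q$. For each $q\in Q$, use the oracle to find $v_q$ with $(v_q,c_0,q)\in T$. For $c\in Q$, the unique $q'$ with $(v_q,c,q')\in T$ is $q+\varphi(c-c_0)$, and the oracle finds it. As $c$ varies, we obtain all translations of the group. They determine the operation $x-y+z$, and any choice of a zero element gives (b).

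Finally, suppose that an affine structure on $Q$ is known. Then $W$ is a coset of a subgroup of $Q^X$. Compute a frame of $W$. The differences of the witness pairs of the forks generate the subgroup, since the first nonzero coordinate of any of its elements can be cancelled by one of them without changing earlier coordinates. Store these differences and one tuple of $W$. After decomposing $Q$ into cyclic groups, feasibility amounts to a system of linear congruences, which can be solved in polynomial time [18]. □

### 5.4 Finding an operation with box queries

A *test* for an invariant relation $R\subseteq A^N$ is a sequence $u^1,\dots,u^h\in R$. Its *columns* are the tuples $(u^1_j,\dots,u^h_j)\in A^h$. A map $p$ defined on the columns *passes* the test if $p(u^1,\dots,u^h)\in R$. Thus a violation is a failed test.

For a list $\mathcal T$ of tests, let $\operatorname{Pass}(\mathcal T)$ be the set of $k$-parallelogram operations on $A$ that pass all of them. It contains $e$. Regard an operation as a tuple with $n^h$ coordinates. The identities (1) fix some coordinates, and each test requires certain coordinates to form a tuple of an invariant relation. So $\operatorname{Pass}(\mathcal T)$ is itself invariant, and Lemma 3 gives the following bound.

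> **(T)** At most $\ell(n^h)$ times can a list $\mathcal T$ be extended by a test that some member of the current set $\operatorname{Pass}(\mathcal T)$ fails.

A *box query* to $R$ presents sets $V_1,\dots,V_N\subseteq A$ and asks whether $R$ meets $V_1\times\dots\times V_N$.

**Theorem 5.** *Given a list $\mathcal T$ of tests for invariant relations, and box queries to these relations, a member of $\operatorname{Pass}(\mathcal T)$ can be computed in polynomial time. All sets presented in the queries are invariant.*

*Proof.* We construct the operation on larger and larger subsets of $A$. The operation found at one stage serves as the guess in Lemma 6 at the next.

*Step 1: restarts.* For each $\bar a\in A^h$ we maintain an invariant set $D(\bar a)$ containing the entries of $\bar a$. Consequently $e(\bar a)\in D(\bar a)$. Initially $D(a,\dots,a)=\{a\}$, and all other sets are $A$. A set $V$ is *closed* if $D(\bar a)\subseteq V$ for all $\bar a\in V^h$.

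The computation is restarted in two situations. The current sets $D(\bar a)$ and the current list $\mathcal T$ are kept.

(R1) We meet an invariant set $V$ that is not closed. We choose $\bar a\in V^h$ with $D(\bar a)\not\subseteq V$ and replace $D(\bar a)$ by $D(\bar a)\cap V$.

(R2) Step 4 finds a failed test. We add it to $\mathcal T$.

We check the sets $D(\bar a)$ and every other invariant subset of $A$ used below. We may therefore assume that all of them are closed.

*Step 2: stages.* List the distinct sets $D(\bar a)$ as $D_1,\dots,D_M$ in order of size, breaking ties in a fixed way. Put

$$Z_s=\{\bar a: D(\bar a)\in\{D_1,\dots,D_s\}\}.$$

Let $\mathcal P_s$ be the set of maps $p:Z_s\to A$ that satisfy $p(\bar a)\in D(\bar a)$, obey (1) with $r=1$ on $Z_s$, and pass every test whose columns all lie in $Z_s$. This set is invariant and contains the restriction of $e$.

Stage $s$ computes some $p_s\in\mathcal P_s$, which need not extend $p_{s-1}$. The output is $p_M$. The first $n$ sets $D_s$ are the singletons, and for these $p_s$ is forced. Now let $s>n$ and $D=D_s$.

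Call a set $V$ *small* if it is invariant and closed, is contained in some $D_i$ with $i\le s$, and differs from $D$. For $\bar a\in V^h$ we have $D(\bar a)\subseteq V\subseteq D_i$, so $D(\bar a)$ has index at most $i$. It is not $D$, for otherwise $|D_i|\le|D|$ would give $V=D$. Hence $V^h\subseteq Z_{s-1}$, and $p_{s-1}$ restricts to a $k$-parallelogram operation on $V$.

*Step 3: the constraints of stage $s$.* Introduce a variable for each $\bar a\in Z_s$. Its range is $D(\bar a)$, reduced to a singleton if (1) prescribes the value at $\bar a$. For each test whose columns all lie in $Z_s$, introduce a fresh variable for each coordinate of the test. If the column at that coordinate is $\bar a$, the range of the variable is $D(\bar a)$.

Let $S_0$ be the set of all choices of values from these ranges in which the fresh variables of each test form a tuple of its relation. Let $C_1,\dots,C_L$ be the equalities between the fresh variables and the variables of their columns. Let $S_j$ be the part of $S_0$ satisfying $C_1,\dots,C_j$.

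Each $S_j$ is invariant. It is nonempty, as $e$ provides a member. Any member of $S_L$ yields $p_s$.

*Step 4: small boxes.* Suppose that a small subset $V_y$ of the range of each variable $y$ is given. We show how to find a tuple in $S_j\cap\prod_yV_y$ or determine that there is none.

The relation $S_0\cap\prod_yV_y$ is a direct product of explicit sets and of given relations restricted to boxes. Box queries therefore provide its table and a completion procedure. Apply Lemma 6 to it, with $p_{s-1}$ and $C_1,\dots,C_j$. Outcome (i) is the desired answer.

The operation $p_{s-1}$ preserves equalities and the sets $V_y$. Outcome (ii) therefore gives a test for one of the given relations that has all columns in $Z_{s-1}$ and is failed by $p_{s-1}$. In that case we apply (R2), and $\mathcal P_{s-1}$ becomes strictly smaller.

*Step 5: adding the equalities.* We maintain a congruence $\theta\ne1$ of $D$, initially $0$, and put $Q=D/\theta$. The classes of $\theta$ are small. Let $X_j$ be the set of variables to which $S_j$ has projection $D$. The projections of $S_j$ to the other variables are small. For $u\in S_j$ put $\bar u=(u_y/\theta)_{y\in X_j}$, and define

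$$W_j=\{\bar u:u\in S_j\},\qquad \widehat S_j=\{(\bar u,u):u\in S_j\}.$$

Both relations are invariant, and $W_j\subseteq Q^{X_j}$ is subdirect. For $j=0,\dots,L$ we compute the table of $S_j$ and a procedure deciding feasibility for $W_j$. For $j=0$, box queries provide both.

Suppose that we have them for $j$. Every coordinate of $\widehat S_j$ is a function of one variable, so we know the table of $\widehat S_j$. We also have a completion procedure for $\widehat S_j$, for any order in which the coordinates of $\bar u$ come first:

1. Extend the part of the prefix that concerns $\bar u$ to a tuple $w\in W_j$, if possible.
2. Restrict each $y\in X_j$ to the class $w_y$, and every other variable to the projection of $S_j$ to it.
3. If the prefix gives a value to a variable, restrict the variable further to this value. Report failure if the value is already excluded.
4. Apply Step 4 to the resulting small box.

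This is correct because every $w\in W_j$ comes from a tuple of $S_j$, and a prefix that gives a value to a variable already specifies all of $w$.

By Lemma 4, we can now decide whether $\widehat S_j$ has a tuple with prescribed classes on any subset of $X_j$ and prescribed values on at most $k+1$ variables. To do so, we place the prescribed classes first in the order. Trying all common values for the two variables of $C_{j+1}$, we obtain the table of $S_{j+1}$. This determines $X_{j+1}\subseteq X_j$. In the same way we obtain a feasibility oracle for $W_{j+1}$.

Apply Lemma 7 to this oracle. In case (a), replace $\theta$ by the preimage of the new congruence and repeat Step 5 from $j=0$. The new $\theta$ is strictly larger and is not $1$, so this happens fewer than $n$ times in the stage. In cases (b) and (c), we obtain stored data that decide feasibility for $W_{j+1}$, and we proceed to $j+1$. At the end, the completion procedure for $\widehat S_L$ gives $p_s$.

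*Step 6: running time.* The passage from $j$ to $j+1$ nests a constant number of polynomial procedures. It uses only the data for $j$, the values of $p_{s-1}$, and box queries. In particular, it does not call the computations for earlier $j$ or earlier stages. So the time between two restarts is polynomial in $n$ and the length of the current list $\mathcal T$.

Each restart (R1) decreases $\sum_{\bar a}|D(\bar a)|$, so there are at most $n^{h+1}$ of them. Between two of them the sets $Z_s$ are fixed and the sets $\mathcal P_s$ can only shrink. Each restart (R2) shrinks one of them strictly. By Lemma 3 there are at most $n^h\ell(n^h)$ such restarts in between. Hence the number of restarts and the length of $\mathcal T$ remain polynomial. □

### 5.5 From existential queries to box queries

An existential query is a box query in which every set is a singleton or all of $A$. We now show that these queries suffice. The idea is that a guessed operation for the first $i-1$ coordinates lets us answer box queries on the first $i$ coordinates.

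**Lemma 8.** *Let $R\subseteq A^m$ be invariant and given by a feasibility oracle, and let $R_i$ be its projection to $[i]$. Let $2\le i\le m$, let $p$ be a $k$-parallelogram operation on $A$, and let $V_1,\dots,V_i\subseteq A$ be invariant. In polynomial time one can either decide whether $R_i$ meets $V_1\times\dots\times V_i$, or find a violation by $p$ of $R_{i-1}$ or of some $V_j$.*

*Proof.* For $0\le l<i$, let $U_l$ be the invariant relation consisting of all $u\in R_i$ with $u_j\in V_j$ for $j\le l$. We give a completion procedure for $U_l$.

A prefix of length $i$ is checked directly. For a shorter prefix, apply Lemma 6 to $R_{i-1}$, whose table and completion procedure come from the oracle. The constraints are $V_1,\dots,V_l$ and the singletons prescribed by the prefix. Since $p$ preserves singletons, outcome (ii) is a violation of the required kind, and we stop. Otherwise we either learn that the prefix is infeasible or obtain a suitable tuple of $R_{i-1}$. In the latter case, at most $n$ oracle calls extend it to a tuple of $R_i$.

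The oracle gives the table of $U_0$. Lemma 4, applied to $U_l$ with each value from $V_{l+1}$ at coordinate $l+1$, gives the table of $U_{l+1}$. The table of $U_{i-1}$ shows whether some value in $V_i$ is feasible at coordinate $i$. □

**Theorem 6.** *Given a feasibility oracle for an invariant relation $R\subseteq A^m$ and a list $\mathcal T$ of tests for $R$, a member of $\operatorname{Pass}(\mathcal T)$ can be computed in polynomial time.*

*Proof.* We maintain lists $\mathcal T_1,\dots,\mathcal T_m$. The list $\mathcal T_i$ contains tests for $R_i$ and for explicitly known invariant subsets of $A$. Initially $\mathcal T_m=\mathcal T$, and the other lists are empty.

For $i=1,\dots,m$ we compute $q_i\in\operatorname{Pass}(\mathcal T_i)$ by Theorem 5. Box queries to explicit sets and to $R_1$ are answered directly. For $i\ge2$, box queries to $R_i$ are answered by Lemma 8 with $p=q_{i-1}$. This is allowed, since the queried sets are invariant. If Lemma 8 returns a violation, we add it to $\mathcal T_{i-1}$ and start again from $i=1$.

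By (T), there are at most $m\,\ell(n^h)$ restarts. Computing $q_i$ uses only the stored values of $q_{i-1}$, so the time between restarts is polynomial. The output is $q_m$. □

## 6 Concept representation and polynomial learnability

A hypothesis consists of a $k$-parallelogram operation $p$ on $A$ and a partial frame $F$. It represents the set $H(p,F)$ of tuples in $A^m$ that SIFT does not reject. For fixed $k$, it has polynomial size and is polynomially evaluable. Algorithm 1 uses this representation.

**Algorithm 1** HIDDENBACKGROUND

*Require:* $A$, $m$, and equivalence and existential queries for a relation $R\subseteq A^m$ preserved by some unknown $k$-edge operation
*Ensure:* a hypothesis representing $R$

1. **if** $R$ is empty **then return** the empty hypothesis
2. compute a frame $F$ of $R$ by Lemma 5, and **let** $\mathcal T=\emptyset$
3. compute $p\in\operatorname{Pass}(\mathcal T)$ by Theorem 6
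4. ask the equivalence query $H(p,F)$; **if** the answer is "yes" **then return** $(p,F)$
5. run SIFT on the counterexample, checking each computed tuple for membership in $R$
6. add the first violation found to $\mathcal T$ and **go to** 3

**Proposition 1.** *For every fixed $k\ge3$, Algorithm 1 is correct and runs in time polynomial in $m$ and $n$.*

*Proof.* By Theorem 1, some $k$-parallelogram operation $e$ preserves $R$, so Section 5 applies. Existential queries provide the feasibility oracle, the table, and a completion procedure for $R$.

By (S), if a tuple is misclassified, then SIFT computes a tuple outside $R$. The first such tuple is the image of $h$ tuples of $R$. So line 6 always finds a test that $p$ fails. By (T), there are at most $\ell(n^h)$ counterexamples. Each round takes polynomial time by Theorem 6. □

We can now prove the main result.

**Theorem 7.** *For every class $\mathcal K$ of background structures, the following are equivalent.*

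(i) *The VC-dimension of $\mathcal C_{\mathcal B,m}$, for $\mathcal B\in\mathcal K$, is bounded by a polynomial in $\|\mathcal B\|$ and $m$.*

(ii) *There is a $k\ge3$ such that every $\mathcal B\in\mathcal K$ has a $k$-edge polymorphism.*

(iii) *$\mathcal K$ is polynomially PAC-learnable, with polynomially evaluable hypotheses.*

(iv) *$\mathcal K$ is polynomially learnable with hidden background knowledge, from equivalence and existential queries.*

*Proof.* (i) ⇒ (ii). Take $k\ge3$ larger than the degree of the polynomial. Suppose that some $\mathcal B\in\mathcal K$ has no $k$-edge polymorphism. For this fixed $\mathcal B$ and large $l$, Theorem 4 contradicts (i).

(ii) ⇒ (iv). Edge operations are idempotent, so by Theorem 3 the target is preserved by a $k$-edge operation. Apply Proposition 1.

(iv) ⇒ (i). The answers to the queries have polynomial total length, and they determine the target. Hence $\log_2|\mathcal C_{\mathcal B,m}|$ is polynomially bounded, and so is the VC-dimension.

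(ii) ⇒ (iii). By Theorem 1, $\mathcal B$ has a $k$-parallelogram polymorphism $e$. Let $\mathcal T$ contain all tests for all relations of $\mathcal B$. This list has polynomial length, and box queries are answered by inspecting $\mathcal B$. So Theorem 5 yields a $k$-parallelogram polymorphism $p$ of $\mathcal B$. By Theorem 3, $p$ preserves the target $R$.

We now learn with equivalence queries alone, as in [16]. Start with the empty partial frame $F$ and propose $H(p,F)$. All tuples computed by SIFT belong to $R$, so $H(p,F)\subseteq R$. A counterexample $t$ is therefore a member of $R$ that was rejected for lack of a witness. If the witness of a table entry was missing, store $t$. If the witness of $(i,u_i,t_i)$ was missing, store the pair $(u,t)$. There are at most $\ell(m)$ counterexamples. The standard simulation of equivalence queries by random examples [1] gives a polynomial PAC-learning algorithm.

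(iii) ⇒ (i). The sample complexity of PAC-learning is at least linear in the VC-dimension [3]. □

As an illustration we answer the question of [14] on colored graphs. The answer also shows why Theorem 7 must allow hypotheses outside the concept class.

**Corollary 1.** *The class of unary partial function graphs with arbitrary unary background predicates satisfies the conditions of Theorem 7. Unless NP = RP, it is not polynomially PAC-learnable in any polynomially evaluable representation language that represents only concepts from $\mathcal C_{\mathcal B,m}$. This holds already for unions of cycles with one unary predicate and $m=1$.*

*Proof.* Let $f$ be the partial function. Let $d(a,b)$ be the least $j\ge0$ for which $f^{(j)}(a)$ and $f^{(j)}(b)$ are defined and equal, or $\infty$ if there is none. Define

$$\mu(a,b,c)=\begin{cases}b&\text{if } d(b,c)<d(a,b),\\ a&\text{otherwise.}\end{cases}$$

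This is a majority operation. It returns one of its arguments, so it preserves all unary predicates.

Suppose that $a,b,c$ have successors. Applying $f$ replaces each distance $d$ by $\max(d-1,0)$. This changes the outcome of the comparison only if $d(a,b)=1$, and then $f(a)=f(b)$. Thus $f(\mu(a,b,c))=\mu(f(a),f(b),f(c))$. So $\mu$ is a polymorphism, and condition (ii) holds with $k=3$.

For the lower bound we use the encoding of Stockmeyer and Meyer [22]. Take a 3-CNF formula with $t\ge2$ clauses. An integer $j$ encodes the truth assignment in which the $i$-th variable is true iff the $i$-th prime divides $j$. For each clause take a directed cycle whose length is the product of the primes of its variables. Color the positions that encode assignments satisfying the clause. Let $u_1,\dots,u_t$ be the vertices at position $0$, and add an uncolored loop $v$. The positive examples are $P(u_1),\dots,P(u_t)$, and the negative example is $P(v)$.

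If the formula is satisfiable, the Chinese remainder theorem gives a $j\ge0$ encoding a satisfying assignment. The basic clause requiring a walk of length $j$ to a colored vertex is then consistent with the examples.

If it is unsatisfiable, the component of $(u_1,\dots,u_t)$ in $\mathcal B^t$ is a cycle with no colored vertex and no constant tuple. Map this cycle to $v$, and map every other tuple to its first entry. This is an idempotent polymorphism, so by Theorem 3 no concept is consistent.

Consistency is therefore NP-hard. Running a learner of the stated kind on the uniform distribution over the examples would decide it in RP [20]. □

## 7 Remarks and open problems

For a single clause of unrestricted size, polynomial sample complexity implies polynomial running time over every class of ground background knowledge. With equivalence and existential queries, the learner can also do without the background knowledge. For instance, Proposition 1 learns every coset of a subgroup of $G^m$ in time polynomial in $m$ and $|G|$, when the multiplication of the group $G$ is unknown.

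The same methods solve constraint satisfaction problems whose constraints are given only by oracles.

**Corollary 2.** *Fix $k\ge3$. Suppose that the constraint relations of an instance over $A$ are given by feasibility oracles and are preserved by a common, unknown $k$-edge operation. Then a solution can be found, or shown not to exist, in time polynomial in $n$ and the total length of the constraint scopes.*

*Proof.* Let $R$ be the direct product of the constraint relations. The instance asks for a tuple of $R$ that satisfies certain equalities. Starting with an empty list of tests, compute $p$ by Theorem 6 and apply Lemma 6. Either the instance is solved, or we obtain a violation of $R$, add it to the list, and repeat. By (T), there are at most $\ell(n^h)$ repetitions. □

For fixed $k$, one can also decide in polynomial time whether a given $\mathcal B$ has a $k$-edge polymorphism. Run the algorithm of Theorem 5 on all tests for $\mathcal B$, stop it at its polynomial time bound, and check whether it has returned a $k$-parallelogram polymorphism.

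Three problems remain open. First, we do not know whether existential queries are necessary when the background knowledge is hidden. It would be interesting to decide whether random examples suffice, even for cosets over an unknown group. Second, Corollary 1 separates our model from learning with hypotheses inside the concept class, and the classes learnable in that stricter sense remain to be characterized. Third, the polynomials in Section 5 have high degree, and we do not know how close the running time can be brought to the sample complexity.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
2. J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Varieties with few subalgebras of powers. *Transactions of the AMS*, 362(3):1445–1473, 2010.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
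4. M. Bodirsky and A. Weiß. The complexity of finding coset-generating polymorphisms and the promise metaproblem. In *Proc. ICALP*, 2026. arXiv:2602.00778.
5. A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36(1):16–27, 2006.
6. A. Bulatov, P. Mayr, and Á. Szendrei. The subpower membership problem for finite algebras with cube terms. *Logical Methods in Computer Science*, 15(1), 2019.
7. C. Carbonnel. The dichotomy for conservative constraint satisfaction is polynomially decidable. In *Proc. CP*, 2016.
8. H. Chen and B. Larose. Asking the metaquestions in constraint tractability. *ACM Transactions on Computation Theory*, 9(3), 2017.
9. H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20, 2019.
10. V. Dalmau and P. Jeavons. Learnability of quantified formulas. *Theoretical Computer Science*, 306:485–511, 2003.
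11. D. Delić and A. Syed. Complexity of deciding existence of Maltsev polymorphisms of finite relational structures. arXiv:2611.14379, 2026.
12. R. Freese and R. McKenzie. *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press, 1987.
13. T. Horváth, R. H. Sloan, and G. Turán. Learning logic programs by using the product homomorphism method. In *Proc. COLT*, pages 10–20, 1997.
14. T. Horváth, R. H. Sloan, and G. Turán. Learning logic programs with unary partial function graph background knowledge. Extended abstract.
15. T. Horváth and G. Turán. Learning logic programs with structured background knowledge. *Artificial Intelligence*, 128(1–2):31–97, 2001.
16. P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39(7):3023–3037, 2010.
17. A. Kalampakas. Automatic constraints with few subpowers and graphoid recognition. arXiv:2609.07891, 2026.
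18. R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing*, 8(4):499–507, 1979.
19. K. Kearnes and Á. Szendrei. Clones of algebras with parallelogram terms. *International Journal of Algebra and Computation*, 22(1), 2012.
20. L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.
21. E. Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.
22. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, pages 1–9, 1973.
23. L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
24. D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
25. D. Zhuk. Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321, 2026.
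26. *Taylor CSPs are FPT when parameterized by domain size*. Preprint, arXiv:2612.43838.
27. *A dichotomy for complex-valued Holant problems on every finite domain*. Preprint, arXiv:2612.25884.
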